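# Sharp bandwidth conditions in central limit theorems for the $L_p$-error of smooth isotonic estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L_p$-error of two smooth estimators of a decreasing function on a compact interval: the smoothed Grenander-type estimator and the isotonized kernel estimator. In a framework that covers densities, regression functions and hazard rates, we prove a central limit theorem on the whole interval, for every $p\ge1$ and for bandwidths $b$ from order $n^{-1/3}$ to order $n^{-1/5}$, both ends included. For $nb^3\to\infty$ we then determine when the centering of the ordinary kernel estimator may be used. For the smoothed Grenander-type estimator this is the case if and only if $bn^{4/15}\to\infty$; otherwise an explicit negative correction appears. For the isotonized kernel estimator the transition occurs at $nb^3=c^*\log n$, with an explicit $c^*$. These results extend, and for small bandwidths correct, those of Lopuhaä and Musta.

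*MSC subject classifications:* Primary 62G20; secondary 60F05.

*Keywords:* $L_p$ loss, central limit theorem, smoothed Grenander-type estimator, isotonized kernel estimator, least concave majorant.

## 1. Introduction

Many curves that arise in regression and in survival analysis are known to be monotone. The classical estimators that use this information [8, 2] are step functions and converge at rate $n^{1/3}$. If the curve is also smooth, one can do better by combining isotonization with kernel smoothing, in either order [14, 13, 7, 15, 5].

Goodness of fit procedures require the distribution of a global error. For Grenander-type estimators, asymptotic normality of the $L_p$-error was obtained in [9, 10, 4], and for kernel estimators in [3]. For smooth isotonic estimators, the strongest results we know of are those of Lopuhaä and Musta [12]. They assume that a cumulative estimator admits a Gaussian approximation with error $n^{-1+1/q}$. Their Theorem 4.4 states that the $L_p$-error of the smoothed Grenander-type estimator with bandwidth $b$ obeys the same central limit theorem as that of the kernel estimator, provided that

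$$p<\min(q,2q-7),\qquad 1/b=o(n^{1/3-1/q}),\qquad 1/b=o(n^{(q-3)/(6p)}).\tag{1}$$

Their Theorem 5.1 treats an isotonized kernel estimator on a subinterval, for $1/b=o(n^{1/4})$.

In this paper we prove one central limit theorem for both estimators. It holds for all $p\ge1$, and (1) is replaced by $\liminf nb^3>0$ and $1/b=o(n^{1/2-1/q})$. The exponent $1/2-1/q$ cannot be improved. At the optimal order $b\asymp n^{-1/5}$ we need only $q>10/3$, whereas (1) needs $q>15/2$ and bounds $p$. At $b\asymp n^{-1/3}$, where smoothing and isotonization act on the same scale, the limit variance is given by a new formula.

We then compare our centering with that of the kernel estimator. For the smoothed Grenander-type estimator the difference is negative and of exact order $(nb^3)^{-2/3}$, while the fluctuations are of order $b^{1/2}$. Hence the kernel centering is valid precisely when $bn^{4/15}\to\infty$. In particular, the conclusion of [12, Theorem 4.4] fails for some bandwidths allowed by (1); the reason is explained in Remark 4.4. For the isotonized kernel estimator, the kernel centering remains valid down to an explicit multiple of $(\log n/n)^{1/3}$.

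Our proofs do not use results from [12]. We approximate each estimator locally by a stationary functional of Brownian motion with parabolic drift. Localization of concave majorants and blocking are standard in this area [6, 11, 5]. The decomposition in Lemma 6.7, into a shrunken Gaussian variable and an independent term, has the form of Mammen's pointwise expansion for regression with $b\asymp n^{-1/5}$ [13], from which the order $n^{-8/15}$ in Remark 4.4 also originates. We need such a decomposition in mean square and for all bandwidths, together with the sign of the resulting constant, and we obtain both from the Gaussian Poincaré inequality. The pointwise behavior of the isotonized kernel estimator for $b\asymp n^{-1/3}$ was studied in [15]. That isotonization does not increase its error is known [7, 15]; here we determine the size of the gain.

Section 2 contains the model and the notation, and Section 3 the central limit theorem. The centerings of the two estimators are analyzed in Sections 4 and 5. The lemmas used in these sections are proved in Section 6.

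## 2. Assumptions and notations

We work in the setting of [4, 12]. Let $\Lambda_n$ be a cadlag estimator of $\Lambda(t)=\int_0^t\lambda(u)\,du$, $t\in[0,1]$, and put $M_n=\Lambda_n-\Lambda$. The kernel $k$ is a symmetric probability density with support $[-1,1]$ and a bounded second derivative on $\mathbb R$. We write $D^2=\int k^2$ and $D_1^2=\int (k')^2$. Our assumptions are the following.

* **(A1)** $\lambda$ is twice continuously differentiable on $[0,1]$ and $\sup\lambda'<0$.
* **(A2)** For some $q>2$ there are versions of $M_n$ and $B_n$ with $\sup|M_n-n^{-1/2}B_n\circ L|=O_P(n^{-1+1/q})$. Here $L(0)=0$, $\inf L'>0$, $L''$ is bounded, and $B_n$ is either a Brownian motion or a Brownian bridge on $[0,L(1)]$.
* **(A3)** $d\mu(t)=w(t)\,dt$, where $w\ge0$ is continuous and not identically zero.
* **(A4)** $nb^5\to C_0^2\in[0,\infty)$, $nb^3\to C_1^2\in(0,\infty]$ and $1/b=o(n^{1/2-1/q})$.

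Assumption (A2) follows from the tail bound assumed in [12]; see [4] for the density, regression and hazard models. If $q>6$, the last condition in (A4) follows from the second.

As in [12] we use boundary corrected kernels
$$K_t(u)=b^{-1}(\psi_1+\psi_2y)k(y),\qquad y=(t-u)/b,$$
with $\psi_1,\psi_2$ determined by $\int_0^1K_t=1$ and $\int_0^1(u-t)K_t(u)\,du=0$. The coefficients are uniformly bounded and continuous in $t$, and $(\psi_1,\psi_2)=(1,0)$ for $t\in[b,1-b]$. Put
$$\mathcal KH(t)=\int_{(0,1]}K_t\,dH=K_t(1)H(1)-K_t(0)H(0)-\int_0^1K_t'(u)H(u)\,du .$$
Then
$$|\mathcal KH(t)|\le \frac Cb\sup_{|u-t|\le b}|H(u)-H(t)|,\qquad|\mathcal KH-H'|\le Cb\sup|H''|,\qquad|\mathcal K\Lambda-\lambda|\le Cb^2.\tag{2}$$

Let $\mathrm{CM}H$ be the least concave majorant of $H$ on its domain, and let $\Gamma H=\mathrm{CM}H-H$. Define $T^{SG}H=\mathcal K(\mathrm{CM}H)$, and let $T^{GS}H$ be the slope of the least concave majorant of a primitive of $\mathcal KH$. The kernel estimator, the smoothed Grenander-type estimator and the isotonized kernel estimator are
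$$\hat\lambda^s_n=\mathcal K\Lambda_n,\qquad\tilde\lambda_n^{SG}=T^{SG}\Lambda_n,\qquad\tilde\lambda^{GS}_n=T^{GS}\Lambda_n .$$
The isotonized estimator in [12] is defined differently near the end points, and is covered by Proposition 5.2. Throughout, $\star$ stands for $SG$ or $GS$, and
$$I_n^\star(p)=\int_0^1|\tilde\lambda_n^\star(t)-\lambda(t)|^p\,d\mu(t).$$

Let $W$ be a two-sided Brownian motion and $\mathbb Z_\vartheta(s)=W(s)-\vartheta s^2/2$, for $\vartheta>0$. The local counterparts of the three estimators are $\mathbb G(s)=\int k(s-y)\,dW(y)$ and
$$\mathbb X^{SG}_\vartheta(s)=(k*\mathrm{CM}\mathbb Z_\vartheta)'(s)+\vartheta s,\qquad \mathbb X^{GS}_\vartheta(s)=\big(\mathrm{CM}(k*\mathbb Z_\vartheta)\big)'(s)+\vartheta s .$$
They are jointly stationary, because $\mathrm{CM}$ commutes with the addition of affine functions. We set $\mathbb X_\infty^\star=\mathbb G$. Furthermore, let
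$$\vartheta_n(t)=(nb^3)^{1/2}\frac{|\lambda'(t)|}{\sqrt{L'(t)}},\qquad g_n(t)=(nb)^{1/2}(\mathcal K\Lambda-\lambda)(t),$$
and $\vartheta(t)=\lim\vartheta_n(t)\in(0,\infty]$. We have $|g_n|\le C(nb^5)^{1/2}$, and $g_n\to g=\frac12C_0\lambda''\int y^2k(y)\,dy$ locally uniformly on $(0,1)$. The centering constants are
$$m_n(p)=\int_0^1\mathbb E\big|g_n(t)+\sqrt{L'(t)}\,\mathbb G(0)\big|^pd\mu(t),\qquad m^\star_n(p)=\int_0^1\mathbb E\big|g_n(t)+\sqrt{L'(t)}\,\mathbb X^\star_{\vartheta_n(t)}(0)\big|^pd\mu(t).$$
The first is the kernel centering of [12], with the bias computed from the corrected kernel. With $Y_t^\star(s)=g(t)+\sqrt{L'(t)}\,\mathbb X^\star_{\vartheta(t)}(s)$, put
$$v^\star(p)=\int_0^1\int_{\mathbb R}\mathrm{Cov}\big(|Y_t^\star(0)|^p,|Y_t^\star(s)|^p\big)\,ds\;w(t)^2\,dt.$$
If $nb^3\to\infty$, this does not depend on $\star$. It is then the constant called $\theta^2(p)$ in [12], or $\sigma^2(p)$ when $C_0=0$. Finally, with $\xi$ standard normal,
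$$\theta_1(p)=\int_0^1\mathbb E\big[|g(t)+\sqrt{L'(t)}D\xi|^p\xi\big]\sqrt{L'(t)}\,d\mu(t),\qquad\tilde\theta^2(p)=\theta^2(p)-\frac{\theta_1^2(p)}{D^2L(1)}.$$

We write $\varphi(x)=p|x|^{p-1}\mathrm{sgn}(x)$, and $\|\cdot\|_r$ for the norm of $L_r(\mathbb P)$. The positive constants $c,C$ may change from line to line and may depend on $r$ and $p$.

## 3. A central limit theorem for both estimators

**Theorem 3.1.** *Assume (A1)–(A4). Let $p\ge1$, $\star\in\{SG,GS\}$ and*
$$S_n^\star=b^{-1/2}\big\{(nb)^{p/2}I_n^\star(p)-m_n^\star(p)\big\}.$$

*i) If $nb^3\to C_1^2<\infty$, then $S_n^\star\xrightarrow{d}N(0,v^\star(p))$, and $v^\star(p)>0$.*

*ii) If $nb^3\to\infty$ and $nb^5\to0$, then $S_n^\star\xrightarrow{d}N(0,\sigma^2(p))$.*

*iii) If $nb^5\to C_0^2>0$ and $B_n$ is a Brownian motion, then $S_n^\star\xrightarrow{d}N(0,\theta^2(p))$.*

*iv) If $nb^5\to C_0^2>0$ and $B_n$ is a Brownian bridge, then $S_n^\star\xrightarrow{d}N(0,\tilde\theta^2(p))$.*

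*Proof.* If $B_n$ is a Brownian motion, put $\eta=0$. Otherwise let $\eta\sim N(0,1/L(1))$ be independent of $(M_n,B_n)$. In both cases $B_n(x)+\eta x$ is a Brownian motion. Hence, on an enlarged probability space, there is a two-sided Brownian motion $W$ such that
$$\Lambda_n^W(t):=\Lambda(t)+n^{-1/2}\{B_n(L(t))+\eta L(t)\}=\Lambda(t)+(b/n)^{1/2}\int_0^{t/b}\sqrt{L'(by)}\,dW(y).$$
For $s\in[0,1/b]$ define
$$X_n(s)=(nb)^{1/2}(\mathcal K\Lambda_n^W-\lambda)(bs),\qquad X_n^\star(s)=(nb)^{1/2}(T^\star\Lambda_n^W-\lambda)(bs).\tag{3}$$

First consider the statistic $S_n^W$ obtained from $S_n^\star$ by replacing $\Lambda_n$ with $\Lambda_n^W$. By Lemma 6.3, the process $X_n^\star$ is local in the sense of Section 6.1; in particular its moments are uniformly bounded. We use this bound within distance $2\log^2n$ of the end points of $[0,1/b]$, and Lemma 6.5 elsewhere. This gives
$$b\int_0^{1/b}\mathbb E|X_n^\star(s)|^pw(bs)\,ds=m_n^\star(p)+O(b\log^5n),$$
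so that
$$S_n^W=b^{1/2}\int_0^{1/b}\big\{|X_n^\star(s)|^p-\mathbb E|X_n^\star(s)|^p\big\}w(bs)\,ds+o(1).$$
By Lemmas 6.5 and 6.6(i), for fixed $t\in(0,1)$, $u\in\mathbb R$ and $r\geq1$,
$$\|X_n^\star(t/b+u)-Y_t^\star(t/b+u)\|_r\to0.\tag{4}$$
The covariances of $|X_n^\star|^p$ decay exponentially by Lemma 6.1(i). So stationarity and dominated convergence give $\mathrm{Var}(S_n^W)\to v^\star(p)$, and Lemma 6.1(ii) yields $S_n^W\xrightarrow{d}N(0,v^\star(p))$.

Next we return to $\Lambda_n$. By (A2), $\Lambda_n=\Lambda_n^W-n^{-1/2}\eta L+O_P(n^{-1+1/q})$ uniformly. Lemma 6.4 and (A4) then show that, uniformly in $s$,
$$(nb)^{1/2}(\tilde\lambda_n^\star-\lambda)(bs)=X_n^\star(s)-b^{1/2}\eta L'(bs)+o_P(b^{1/2}).\tag{5}$$
For $|y|\le\epsilon$, convexity gives
$$0\le|x+y|^p-|x|^p-\varphi(x)y\le\epsilon\{\varphi(x+\epsilon)-\varphi(x-\epsilon)\}.$$
Take $x=X_n^\star(t/b)$ and $\epsilon=Mb^{1/2}$, with $M$ fixed but arbitrary. The expectation of the term in braces is bounded. It tends to zero for each $t\in(0,1)$, by (4) and because $Y_t^\star(0)$ has no atoms (Lemma 6.6(ii)). Therefore
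$$S_n^\star=S_n^W-\eta\, b\int_0^{1/b}\varphi(X_n^\star(s))L'(bs)w(bs)\,ds+o_P(1)=S_n^W-\varrho\eta+o_P(1),$$
where $\varrho=\int_0^1\mathbb E\varphi(Y_t^\star(0))L'(t)\,d\mu(t)$, and the last step uses (4) and Lemma 6.1(i).

If $C_0=0$, then $Y_t^\star(0)$ is symmetric and $\varrho=0$. This proves (i)–(iii), with positivity in (i) following from Lemma 6.6(iii). In case (iv), Gaussian integration by parts gives $\varrho=\theta_1(p)/D$. Since $S_n^\star$ is independent of $\eta$,
$$\mathbb E e^{iuS_n^\star}\,e^{-u^2\varrho^2/(2L(1))}=\mathbb Ee^{iuS_n^W}+o(1)\to e^{-u^2\theta^2(p)/2},$$
which proves (iv). ∎

**Remark 3.2.** The exponent $1/2-1/q$ in (A4) is optimal under (A2). Let $b=n^{-\alpha}$, with $1/5<\alpha<1/3$ and $\alpha>1/2-1/q$. Let $U$ be a two-sided Brownian motion, $b'=b\log^4n$, $k_{b'}=k(\cdot/b')/b'$, and
$$\Lambda_n=\Lambda+n^{-1/2}(1+b^{1/2})U+Q,\qquad Q=-(b/n)^{1/2}k_{b'}*U .$$
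(A step version is obtained by discretizing on a sufficiently fine grid.) By the modulus of continuity of $U$,
$$\big\|\sup|M_n-n^{-1/2}U|\big\|_q=O(n^{-1/2}b\log^{5/2}n)=O(n^{-1+1/q}).$$
So (A2) holds with $L(t)=t$, even in the form used in [12]. Likewise, $\sup|Q'|+b'\sup|Q''|=o_P(n^{-1/2})$.

By Lemma 6.4, $\tilde\lambda_n^\star$ is uniformly within $o_P(n^{-1/2})$ of the estimator in the exact Gaussian model with parameter $n'=n(1+b^{1/2})^{-2}$. The preceding proof applies to that model, and $m_{n'}^\star(p)-m_n^\star(p)=o(b^{1/2})$ by Lemma 6.6(i). Since $(n/n')^{p/2}=1+pb^{1/2}+O(b)$, the limit of $S_n^\star$ is normal with mean $p\lim m_n(p)>0$.

## 4. Smoothed Grenander-type estimator

Let $\zeta=\Gamma\mathbb Z_1$, and let $\tau^-\le0\le\tau^+$ be the zeros of $\zeta$ closest to the origin. Define the universal constants
$$\kappa_1=\int_{\mathbb R}\mathrm{Cov}(\zeta(0),\zeta(s))\,ds,\qquad\kappa_2=\mathbb E|\tau^-\tau^+| .$$
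Lemma 6.7 shows that $0<2\kappa_1\le\kappa_2<\infty$. Consequently,
$$\chi(p)=\frac p2(\kappa_2-\kappa_1)D_1^2D^{p-2}\,\mathbb E|\xi|^p\int_0^1\frac{L'(t)^{p/2+2/3}}{|\lambda'(t)|^{4/3}}\,d\mu(t)>0 .$$

**Theorem 4.1.** *Assume (A1)–(A4) and $nb^3\to\infty$. For every $p\ge1$,*
$$m_n^{SG}(p)=m_n(p)-\chi(p)(nb^3)^{-2/3}+O\big((nb^3)^{-5/6}\big)+o(b^{1/2}).$$

*Proof.* Apply Lemma 6.7(iii) with $m=g_n(t)/\sqrt{L'(t)}$ and $\vartheta=\vartheta_n(t)$, multiply by $L'(t)^{p/2}$, and integrate. Replacing $\partial_v\Psi(m,D^2)$ by $\partial_v\Psi(0,D^2)=\frac p2D^{p-2}\mathbb E|\xi|^p$ causes an error of order $(nb^5)^{1/2}(nb^3)^{-2/3}=n^{-1/6}b^{1/2}$. ∎

**Corollary 4.2.** *Under the conditions of Theorem 4.1, let $R_n=b^{-1/2}\{(nb)^{p/2}I_n^{SG}(p)-m_n(p)\}$.*

*i) If $bn^{4/15}\to\infty$, then statements (ii)–(iv) of Theorem 3.1 hold for $R_n$.*

*ii) If $bn^{4/15}\to a\in(0,\infty)$, then $R_n\xrightarrow{d}N(-\chi(p)a^{-5/2},\sigma^2(p))$.*

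*iii) If $bn^{4/15}\to0$, then $R_n\to-\infty$ in probability.*

*Proof.* Combine Theorems 3.1 and 4.1, noting that $b^{-1/2}(nb^3)^{-2/3}=(bn^{4/15})^{-5/2}$. ∎

The same lemmas give the exact size of the distance to the kernel estimator.

**Proposition 4.3.** *Assume (A1)–(A4), $nb^3\to\infty$ and $q\ge6$. Then, in probability,*
$$n^{5/3}b^3\int_b^{1-b}\big(\tilde\lambda_n^{SG}-\hat\lambda_n^s\big)^2d\mu\to\kappa_1D_1^2\int_0^1\frac{L'(t)^{5/3}}{|\lambda'(t)|^{4/3}}\,d\mu(t)>0 .$$

*Proof.* By (2) and Lemma 6.4, replacing $\Lambda_n$ with $\Lambda_n^W$ changes $\tilde\lambda_n^{SG}-\hat\lambda_n^s$ uniformly by
$$O_P(b^{-1}n^{-1+1/q}+n^{-1/2}b\log^4n)=o_P(n^{-5/6}b^{-3/2}).$$
So it suffices to consider $b\int_1^{1/b-1}U_n(s)^2w(bs)\,ds$, where $U_n=\nu^{2/3}(X_n^{SG}-X_n)$ and $\nu=(nb^3)^{1/2}=O(1/b)$.

By Lemma 6.3(ii), the part outside $[2\log^2n,\,1/b-2\log^2n]$ has mean $O(\nu^{2/3}b\log^2n)=o(1)$. On that interval, (10) and Lemma 6.7(ii) show that $U_n$ has bounded moments and that, uniformly,
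$$\mathbb EU_n(s)^2=\kappa_1D_1^2L'(bs)^{5/3}|\lambda'(bs)|^{-4/3}+o(1).$$
Thus $U_n^2$ is local there, and the variance of the integral is $O(b)$ by Lemma 6.1(i). ∎

**Remark 4.4.** For a density bounded away from zero, (A2) holds with every $q$, so $b=n^{-3/10}$ satisfies (1). By Corollary 4.2(iii), the conclusion of [12, Theorem 4.4] then fails.

That theorem is deduced from [12, Theorem 4.1], according to which the $L_2$-distance in Proposition 4.3 is of order $n^{-2/3}$ when $b\asymp n^{-1/5}$. The true order is $n^{-8/15}$. The proof in [12] uses an equality in distribution for $\Gamma\Lambda_n^W(v)$, valid for each fixed $v$, under an integral over $v$. This loses the fluctuations of the process between different points.

## 5. Isotonized kernel estimator

For this estimator the transition is governed by
$$c^*=\frac{D_1^2}{3}\max_{t\in\operatorname{supp}w}\frac{L'(t)}{\lambda'(t)^2}.$$

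**Theorem 5.1.** *Assume (A1)–(A4) and $nb^3\to\infty$. For $p\ge1$, let $R_n=b^{-1/2}\{(nb)^{p/2}I_n^{GS}(p)-m_n(p)\}$.*

*i) If $\liminf nb^3/\log n>c^*$, then statements (ii)–(iv) of Theorem 3.1 hold for $R_n$.*

*ii) If $\limsup nb^3/\log n<c^*$, then $R_n\to-\infty$ in probability.*

*Proof.* The minimum of $\vartheta_n^2/(2D_1^2)$ over the support of $w$ is $nb^3/(6c^*)$. In case (i), Hölder's inequality and (14) give, for some $\epsilon>0$,
$$|m_n^{GS}(p)-m_n(p)|=O(n^{-1/6-\epsilon})=o(b^{1/2}).$$

In case (ii), $b^{1/2}=n^{-1/6+o(1)}$ and $\sup|g_n|=O(b\sqrt{\log n})$. So $g_n$ may be dropped from both centerings at a cost $o(b^{1/2})$. By (15), the integrand of their difference is then nonnegative. A small neighborhood of a point where the minimum is attained has positive $\mu$-measure, and contributes at least $n^{-1/6+\epsilon}$ for some $\epsilon>0$. Hence $b^{-1/2}\{m_n(p)-m_n^{GS}(p)\}\to\infty$. Both statements now follow from Theorem 3.1. ∎

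The estimator considered in [12] is the slope $\check\lambda_n$ of $\mathrm{CM}\Lambda_n^s$, where $\Lambda_n^s(t)=\int_0^1K_t(u)\Lambda_n(u)\,du$. Its error is measured there on $[b^\gamma,1-b^\gamma]$, with $1/2<\gamma<1$.

**Proposition 5.2.** *Assume (A1)–(A4), $a_n/b\to\infty$ and $a_n=o(b^{1/2})$. Then $\check\lambda_n=\tilde\lambda_n^{GS}$ on $[a_n,1-a_n]$ with probability tending to one. Moreover, Theorems 3.1 and 5.1 hold with $\int_{a_n}^{1-a_n}|\check\lambda_n-\lambda|^pd\mu$ in place of $I_n^{GS}(p)$.*

*Proof.* Let $F$ be either $\Lambda_n^s$, or the primitive of $\hat\lambda_n^s$ that agrees with $\Lambda_n^s$ on $[b,1-b]$. Put $x=(a_n+b)/2$ and $\omega_n(y)=\sup_{|u-x|\le y}|M_n(u)-M_n(x)|$. The moment conditions on $K_t$ and (2) give
$$|F(u)-\Lambda(u)-M_n(x)|\le Cb^2+C\omega_n(|u-x|+2b),\qquad u\in[0,1].$$
Since $na_n^3\to\infty$ and $n^{-1+1/q}=o(a_n^2)$, (A2) and the dyadic bound (8) show that $\sup_{y\ge(a_n-b)/2}y^{-2}\omega_n(y)\to0$ in probability. By Lemma 6.2(ii), with probability tending to one $F$ touches its majorant in $(b,a_n)$, and likewise in $(1-a_n,1-b)$. The first claim follows from Lemma 6.2(i) with $J=[b,1-b]$.

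By (5), the two omitted intervals contribute $O_P(a_n)=o_P(b^{1/2})$ to $(nb)^{p/2}I_n^{GS}(p)$, which gives the second claim. ∎

## 6. Auxiliary results and proofs

### 6.1. Proofs for Section 3

Let $\mathcal F_J$ be generated by the increments of $W$ on $J$. We call a measurable process $Y$ of functionals of $W$ *local* if it has the following two properties:

* $\sup_s\|Y(s)\|_r<\infty$ for all $r$;
* for all $d\ge1$, $Y(s)$ agrees with an $\mathcal F_{[s-d,s+d]}$-measurable variable outside an event of probability at most $Ce^{-cd}$.

If $Y$ depends on $n$, these bounds must be uniform in $n$. A function of polynomial growth of a local process is again local.

**Lemma 6.1.** *Let $Y$ be local.*

*i) We have $|\mathrm{Cov}(Y(s),Y(u))|\le Ce^{-c|s-u|}$. For bounded $f$ with compact support and $r\ge2$, $\|\int f(Y-\mathbb EY)\|_r\le C(\int f^2)^{1/2}$.*

*ii) Let $T=T_n\to\infty$, and let $f_n$ be uniformly bounded. If $T^{-1}\mathrm{Var}\int_0^Tf_nY\to v$, then $T^{-1/2}\int_0^Tf_n(Y-\mathbb EY)\xrightarrow{d}N(0,v)$.*

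*iii) Let $Y(s)$, $s\in\mathbb R$, be a fixed functional of $W(s+\cdot)-W(s)$. Let $e$ be Lipschitz with $e'$ supported in $[0,M]$, and let $Y^e$ be computed from $W+e$. If $\int(\mathbb EY^e-\mathbb EY)\ne0$, then $\int\mathrm{Cov}(Y(0),Y(s))\,ds>0$.*

*Proof.* Resampling the increments outside $[s-d,s+d]$ changes $Y(s)$ with probability at most $2Ce^{-cd}$. By the inequalities of Jensen and Cauchy–Schwarz,
$$\big\|Y(s)-\mathbb E[Y(s)\mid\mathcal F_{[s-d,s+d]}]\big\|_r\le Ce^{-cd}.\tag{6}$$
This gives the covariance bound. It also gives $\|P_jY(s)\|_r\le Ce^{-c|s-j|}$, where $P_j=\mathbb E[\,\cdot\mid\mathcal F_{(-\infty,j]}]-\mathbb E[\,\cdot\mid\mathcal F_{(-\infty,j-1]}]$. By Burkholder's inequality,
$$\Big\|\int f(Y-\mathbb EY)\Big\|_r^2\le C\sum_j\Big(\int|f(s)|e^{-c|s-j|}ds\Big)^2\le C\int f^2 .$$

For (ii), split $[0,T]$ alternately into intervals of lengths $T^{1/2}$ and $T^{1/4}$. By (i), the short ones contribute $o(T^{1/2})$ in $L_2$. On the long ones, apply (6) with $d=T^{1/4}/2$. This leaves $O(T^{1/2})$ independent centered variables, whose fourth moments are $O(T)$ by (i). Lyapunov's theorem applies.

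For (iii), let $\mathcal E_j$ be the Cameron–Martin density of the shift $e(\cdot-jM)$. These variables are i.i.d., with mean one and finite variance. The covariance $\mathrm{Cov}(Y(s),\mathcal E_j)=\mathbb EY^e(s-jM)-\mathbb EY(0)$ decays exponentially in $|s-jM|$, by (6). So for large $T$, $|\mathrm{Cov}(\int_0^TY,\mathcal E_j)|\ge c$ for at least $cT$ indices $j$. Bessel's inequality gives $\mathrm{Var}\int_0^TY\ge cT$, and (iii) follows. ∎

Let $H$ be continuous on $I$, where either $I$ is a compact interval, or $I=\mathbb R$ and $H(s)/|s|\to-\infty$ as $|s|\to\infty$. The zeros of $\Gamma H$ are called *contact points*; the end points of $I$ are among them. Let $\tau^-(s)\le s\le\tau^+(s)$ be the contact points closest to $s$. We call $[\tau^-(s),\tau^+(s)]$ the *block* at $s$. The majorant is affine on each block.

We use the following classical facts. If $H$ is continuously differentiable, then so is $\mathrm{CM}H$, and the two derivatives agree at interior contact points. The maps $H\mapsto\mathrm{CM}H$ and $H'\mapsto(\mathrm{CM}H)'$ are contractions for the supremum norm.

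**Lemma 6.2.** *Let $s$ be an interior point of $I$.*

*i) Restricting $H$ to a closed interval $J$ that contains the block at $s$ changes neither this block nor the majorant on it.*

*ii) Let $H=h+N$ with $h''\le-a<0$, and let $x\in I$. If $N(u)-N(x)<a(u-x)^2/2$ for all $u\in I$ with $|u-x|\ge d$, then there is a contact point in $(x-d,x+d)$.*

*iii) If the blocks of $H$ and $H+Q$ at $s$ have length at most $d$, then*
$$|\Gamma(H+Q)(s)-\Gamma H(s)|\le d^2\sup|Q''|.$$
*If in addition $H$ is continuously differentiable, then*
$$|(\mathrm{CM}(H+Q))'(s)-(\mathrm{CM}H)'(s)-Q'(s)|\le d\sup|Q''|.$$

*Proof.* On the block, the restricted majorant lies between the chord of $H$ and $\mathrm{CM}H$, which coincide. This proves (i). In (ii), a maximizer of $H(u)-h'(x)u$ is a contact point, and the hypothesis places it in $(x-d,x+d)$. For (iii), restrict to $I\cap[s-d,s+d]$, subtract from $Q$ its tangent at $s$, and use the contraction properties. ∎

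The next lemma treats two settings at once.

* *Finite setting.* Here $I=[0,1/b]$, $h(s)=(n/b)^{1/2}\Lambda(bs)$, $V(s)=\int_0^s\sqrt{L'(by)}\,dW(y)$, $\nu=(nb^3)^{1/2}$ and $c_0=\inf|\lambda'|/2$. The processes $X,X^\star$ are those in (3).
* *Stationary setting.* Here $I=\mathbb R$, $h(s)=-\vartheta s^2/2$, $V=W$, $\nu=\vartheta$, $c_0=1/2$, $X=\mathbb G$ and $X^\star=\mathbb X_\vartheta^\star$.

In both, $h''\le-2c_0\nu$, and all constants are uniform as long as $\nu$ is bounded away from zero. Let $Z=h+V$, and let $\bar Z$ be a primitive of $h'+X$, so that $X^{GS}=(\mathrm{CM}\bar Z)'-h'$. Let $\ell(s)$ and $\bar\ell(s)$ be the lengths of the blocks of $Z$ and $\bar Z$ at $s$. With $\omega(x,y)=\sup_{|u-x|\le y}|V(u)-V(x)|$, integration by parts gives
$$|X(s)|\le C+C\omega(x,|s-x|+1),\qquad|X^{SG}(s)-X(s)|\le C\int_{I\cap[s-1,s+1]}\Gamma Z.\tag{7}$$

**Lemma 6.3.** *In both settings the following hold.*

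*i) $\mathbb P(\ell(s)>d)\le Ce^{-c\nu^2d^3}$ for $d>0$, and $\mathbb P(\bar\ell(s)>d)\le Ce^{-c\nu^2d}$ for $d\ge1$. The exceptional events can be chosen to serve simultaneously for $Z+Q$ and $\bar Z+Q$, for all $Q$ with $|Q''|\le c_0\nu$.*

*ii) $\|\Gamma Z(s)\|_r+\|X^{SG}(s)-X(s)\|_r\le C\nu^{-1/3}$.*

*iii) The processes $X$, $X^{SG}$, $X^{GS}$, $\Gamma Z$ and $\pi(s)=(\tau^+(s)-s)(s-\tau^-(s))$ are local, where $\tau^\pm$ refer to $Z$.*

*iv) If $[s-2,s+2]\subset I$, then $\mathbb P(X^{GS}(s)\ne X(s))\le\mathbb P(\bar\ell(s)>0)\le Ce^{-c\nu^2}$.*

*Proof.* We have $\mathbb P(\omega(x,y)>z)\le4e^{-cz^2/y}$. Splitting into the ranges $2^jy_0\le y<2^{j+1}y_0$ gives, for all $a,y_0>0$,
$$\mathbb P\big(\exists y\ge y_0:\omega(x,y)\ge ay^2\big)\le Ce^{-ca^2y_0^3},\qquad\mathbb P\big(\exists y\ge y_0:\omega(x,y)\ge ay\big)\le Ce^{-ca^2y_0}.\tag{8}$$

(i) The block at $s$ has length at most $d$ if there is a contact point within $d/4$ of each of the points $x=s\pm d/4$ that lie in $I$. For $Z+Q$, apply Lemma 6.2(ii) with $N=V$, and use the first bound in (8).

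For $\bar Z+Q$, apply it with $N=\bar Z-h$. It suffices that $\sup_{|u-x|\le y}|X(u)|<c_0\nu y/2$ for all $y\ge d/4$. If $\nu d$ exceeds a large constant, then by (7) and (8) this fails with probability at most $Ce^{-c\nu^2d}$. Otherwise $\nu^2d$ is bounded, and the claim is trivial.

(ii) Since $h$ lies above its chords, $\Gamma Z(s)\le\omega(s,\ell(s))$. Therefore
$$\mathbb P(\Gamma Z(s)>z\nu^{-1/3})\le\mathbb P(\ell(s)>z\nu^{-2/3})+\mathbb P(\omega(s,z\nu^{-2/3})>z\nu^{-1/3})\le Ce^{-cz}.$$
Now use (7).

(iii) On a nondegenerate block $[u,u']$ of $\bar Z$ at $s$, the slope of the majorant lies between the averages of $\bar Z'$ over $[u,s]$ and over $[s,u']$, in this order. As $h'$ decreases,
$$|X^{GS}(s)|\le\sup_{[u,u']}|X|\le C+C\omega(s,\bar\ell(s)+1).$$
Together with (i) and (ii), this bounds all moments. By (i) and Lemma 6.2(i), outside an event of probability $Ce^{-cd}$ each of the variables at $s$ can be computed from the increments of $Z$ on $I\cap[s-d,s+d]$. For $X^{SG}(s)$, use the blocks at $s\pm1$.

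(iv) If $\bar\ell(s)\le d$ and $\bar Z$ is concave on $[s-d,s+d]$, then $\bar\ell(s)=0$ by Lemma 6.2(i). Take $d=1$, and note that $\bar Z''=k*h''+k''*V\le-2c_0\nu+C\omega(s,2)$ on $[s-1,s+1]$. ∎

**Lemma 6.4.** *We have $\sup|T^\star H_1-T^\star H_2|\le Cb^{-1}\sup|H_1-H_2|$. Moreover, with probability tending to one, for all $Q$ with $|Q''|\le\inf|\lambda'|/2$,*
$$\sup\big|T^\star(\Lambda_n^W+Q)-T^\star\Lambda_n^W-Q'\big|\le Cb\log^4n\,\sup|Q''| .$$

*Proof.* The first claim follows from (2) and the contraction properties. For the second, apply Lemma 6.3(i) with $d=\log^2n$ at all integers in $[0,1/b]$. With probability tending to one, all blocks concerned then have length at most $b\log^2n$ on the original scale. For $SG$, write
$$T^{SG}(\Lambda_n^W+Q)-T^{SG}\Lambda_n^W=\mathcal KQ+\mathcal K\{\Gamma(\Lambda_n^W+Q)-\Gamma\Lambda_n^W\},$$
and use (2) and Lemma 6.2(iii). For $GS$, first replace $\mathcal KQ$ by $Q'$, using (2) and contraction, and then use Lemma 6.2(iii). ∎

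**Lemma 6.5.** *Let $2\log^2n\le s\le1/b-2\log^2n$. Put $t=bs$, $\varsigma=\sqrt{L'(t)}$, $\vartheta=\vartheta_n(t)$ and $\nu=(nb^3)^{1/2}$. Then*
$$\|X_n^\star(s)-g_n(t)-\varsigma\mathbb X^\star_\vartheta(s)\|_r\le Cb\log^5n,\tag{9}$$
$$\|(X_n^{SG}-X_n)(s)-\varsigma(\mathbb X_\vartheta^{SG}-\mathbb G)(s)\|_r\le C\nu^{-1/3}b\log^3n.\tag{10}$$

*Proof.* Let $Z$ be as in the finite setting. The difference $Z-\varsigma\mathbb Z_\vartheta$ is the sum of a function whose second derivative at $u$ is $O(\nu b|u-s|)$ and a Wiener integral whose integrand is $O(b|u-s|)$. In particular,
$$\|X_n(s)-g_n(t)-\varsigma\mathbb G(s)\|_r\le Cb.\tag{11}$$

Let $|y-s|\le1$, $\delta=\nu^{-2/3}\log n$ and $J=[y-\delta,y+\delta]$. Outside an event of probability $Ce^{-c\log^3n}$, the blocks of $Z$ and $\mathbb Z_\vartheta$ at $y$ lie in $J$. On $J$, the difference $Z-\varsigma\mathbb Z_\vartheta$ is affine up to a remainder whose supremum has $L_r$-norm at most
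$$Cb\log n\,(\nu\delta^2+\delta^{1/2})\le C\nu^{-1/3}b\log^3n .$$
By Lemma 6.2(i) and contraction, the same bound holds for $\|\Gamma Z(y)-\varsigma\Gamma\mathbb Z_\vartheta(y)\|_r$; the exceptional event is negligible by Lemma 6.3(ii) and Cauchy–Schwarz. Integrating against $k'(s-y)$ gives (10), and hence (9) for $SG$.

For $GS$ and $\nu\ge\log n$, (9) follows from (11) and Lemma 6.3(iii)–(iv). Suppose $\nu<\log n$, so that $|g_n|\le Cb\log n$. Let $d=\log^2n$ and $J=[s-d,s+d]$. Outside an event of probability $Ce^{-c\log^2n}$, the blocks of $\bar Z$ and $k*\mathbb Z_\vartheta$ at $s$ lie in $J$. On $J$, the derivative of $\bar Z-\varsigma k*\mathbb Z_\vartheta$ differs from the constant $h'(s)+\varsigma\vartheta s$ by a term whose supremum has $L_r$-norm at most
$$C(\nu bd^2+bd^{3/2})\le Cb\log^5n.$$
The contraction property of slopes gives (9). ∎

**Lemma 6.6.** *Let $\vartheta\ge\vartheta_0>0$.*

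*i) If $|\vartheta'-\vartheta|\le\vartheta/2$, then $\|\mathbb X^\star_{\vartheta'}(0)-\mathbb X^\star_\vartheta(0)\|_r\le C|\vartheta'-\vartheta|\vartheta^{-4/3}$. As $\vartheta\to\infty$, $\|\mathbb X^\star_\vartheta(0)-\mathbb G(0)\|_r\to0$.*

*ii) The law of $\mathbb X_\vartheta^\star(0)$ is symmetric and has no atoms.*

*iii) $\int\mathrm{Cov}(|\mathbb X^\star_\vartheta(0)|^p,|\mathbb X_\vartheta^\star(s)|^p)\,ds>0$.*

*Proof.* (i) By Lemma 6.3, $\|\ell(s)^2\|_r+\|\bar\ell(s)\|_r\le C\vartheta^{-4/3}$. Apply Lemma 6.2(iii) with $Q(s)=(\vartheta-\vartheta')s^2/2$. The second claim follows from Lemma 6.3(ii)–(iv).

(ii) Replacing $W(s)$ by $W(-s)$ changes the sign of $\mathbb X_\vartheta^\star(0)$. The version of $\mathbb X_\vartheta^\star(0)$ computed from $[-d,d]$ equals $(W(d)-W(-d))/(2d)$ plus a functional of the independent Brownian bridge on that interval, so it has no atoms. It agrees with $\mathbb X^\star_\vartheta(0)$ with probability tending to one as $d\to\infty$.

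(iii) Take $e(s)=x\min(s^+,M)$, with $x>0$. Adding $e$ to $W$ increases $\omega(\cdot,y)$ by at most $xy$, and $|X|$ by at most $x$. So the proof of Lemma 6.3(iii) applies to the shifted process, with constants that depend on $x$ and $\vartheta$ but not on $M$. On an interval that avoids $0$ and $M$, the function $e$ is affine with slope $0$ or $x$. Hence, for $Y=|\mathbb X^\star_\vartheta|^p$, as $M\to\infty$,
$$\int(\mathbb EY^e-\mathbb EY)=M\big\{\mathbb E|\mathbb X^\star_\vartheta(0)+x|^p-\mathbb E|\mathbb X^\star_\vartheta(0)|^p\big\}+O(1).$$
Choose first $x$ and then $M$ large, and apply Lemma 6.1(iii). ∎

### 6.2. Proofs for Section 4

Let $\Psi(m,v)=\mathbb E|m+\sqrt v\,\xi|^p$. This function is smooth for $v>0$, its derivatives grow at most polynomially in $m$, and $\partial_v\Psi=\frac12\partial_m^2\Psi$.

We use two inequalities from [1]. The Gaussian Poincaré inequality states that $\mathrm{Var}F(\xi)\le\mathbb EF'(\xi)^2$ for Lipschitz $F$. The Efron–Stein inequality states that $\mathrm{Var}F\le\sum_j\mathbb E\,\mathrm{Var}(F\mid\xi_i,i\ne j)$ for a square integrable function $F$ of independent variables $\xi_j$.

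**Lemma 6.7.** *i) $0<2\kappa_1\le\kappa_2<\infty$.*

*ii) As $\vartheta\to\infty$, the variable $\Delta=\mathbb X^{SG}_\vartheta(0)-\mathbb G(0)$ satisfies $\mathbb E\Delta=0$, $\|\Delta\|_r\le C\vartheta^{-2/3}$ and $\mathbb E\Delta^2=\kappa_1D_1^2\vartheta^{-4/3}+O(\vartheta^{-2})$.*

*iii) As $\vartheta\to\infty$, uniformly for bounded $m$,*
$$\mathbb E|m+\mathbb X_\vartheta^{SG}(0)|^p=\Psi(m,D^2)-(\kappa_2-\kappa_1)D_1^2\,\partial_v\Psi(m,D^2)\,\vartheta^{-4/3}+O(\vartheta^{-5/3}).$$

*Proof.* Put $\beta=\vartheta^{2/3}$ and $f(s)=\beta^{-1/2}k(s/\beta)$. Since $\mathbb Z_\vartheta$ has the law of $\beta^{-1/2}\mathbb Z_1(\beta\,\cdot)$, we may take
$$\mathbb G(0)=\int f\,dW,\qquad\Delta=-\int f'\zeta .$$
From now on $\ell$, $\pi$ and $\tau^\pm$ refer to $\mathbb Z_1$. The processes $\zeta$ and $\pi$ are stationary and local, and $\mathbb E\pi(0)=\kappa_2<\infty$. Note that $\int f'=0$, $\int(f')^2=D_1^2\beta^{-2}$ and $\sup|f''|\int|f'|\le C\beta^{-3}$. In particular,
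$$\int f'(s)f'(s+u)\,ds=D_1^2\beta^{-2}+O(|u|\beta^{-3}).$$
So (ii) follows from Lemma 6.1(i).

Next we differentiate $\Delta$. Let $\Pi$ be the orthogonal projection in $L_2(\mathbb R)$ that averages a function over each component of $\{\zeta>0\}$ and leaves it unchanged elsewhere. Let $e$ be Lipschitz, with $e(0)=0$, $e'$ compactly supported and $\int(e')^2=1$. Let $\hat e$ be the linear interpolation of $e$ between the contact points; it is a primitive of $\Pi e'$.

The standard normal variable $\xi_e=\int e'\,dW$ is independent of $W-\xi_ee$. With the latter fixed, $\mathrm{CM}\mathbb Z_1(s)$ is a supremum of chords, each affine in $\xi_e$ with slope at most $\sup|e|$ in absolute value. So it is convex and Lipschitz in $\xi_e$, and the chord over the block at $s$ shows that $\hat e(s)$ is a subgradient. By Fubini's theorem, $\Delta$ is Lipschitz in $\xi_e$, and almost everywhere its derivative is
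$$\partial_e\Delta=-\int f'(\hat e-e)=\int f(\Pi e'-e')=-\int(f-\Pi f)e'.\tag{12}$$

Let $F$ be a primitive of $f$, and put $\Theta=\int(f-\Pi f)^2=\int f'(\hat F-F)$. By the error formula for linear interpolation, $(\hat F-F)(s)=\frac12f'(s^*)\pi(s)$ for some $s^*$ with $|s^*-s|\le\ell(s)$. Hence $\|\Theta-\frac12\int(f')^2\pi\|_2\le C\beta^{-3}$. Since $\int(f')^4\le C\beta^{-5}$, Lemma 6.1(i) gives
$$\mathbb E\Theta=\tfrac12\kappa_2D_1^2\beta^{-2}+O(\beta^{-3}),\qquad\|\Theta-\mathbb E\Theta\|_2\le C\beta^{-5/2}.\tag{13}$$

Let $e_j'$ run through the Haar bases of the intervals $[i,i+1]$, for integer $i$. The variables $\xi_{e_j}$ are independent and determine $W$. The Efron–Stein and Poincaré inequalities, (12) and Parseval's identity yield
$$\mathbb E\Delta^2\le\sum_j\mathbb E(\partial_{e_j}\Delta)^2=\mathbb E\Theta .$$
Multiplying by $\beta^2$ and letting $\beta\to\infty$ gives $2\kappa_1\le\kappa_2$.

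To see that $\kappa_1>0$, let $-e$ be the tent function on $[0,1]$ with height $x$. The majorants of $\mathbb Z_1$ and $\mathbb Z_1+e$ agree outside $J=[\tau^-(0),\tau^+(1)]$. On $J$, both lie between the chord of $\mathbb Z_1$ and $\sup_J\mathbb Z_1$. Hence
$$\int(\zeta^e-\zeta)\ge x/2-2|J|\sup_J|\mathbb Z_1|.$$
The last term is integrable and does not depend on $x$. So Lemma 6.1(iii) applies for large $x$, which completes the proof of (i).

For (iii), take $e'=f/D$. Then $\mathbb G(0)=D\xi_e$, and $\partial_e\Delta=-\Theta/D$ by (12). Put $\alpha=\mathbb E\Theta/D$ and $R=\mathbb E[\Delta\mid W-\xi_ee]$. The Poincaré inequality in $\xi_e$ and (13) give $\|\Delta+\alpha\xi_e-R\|_2\le C\beta^{-5/2}$. In other words,
$$\big\|\mathbb X_\vartheta^{SG}(0)-(D-\alpha)\xi_e-R\big\|_2\le C\beta^{-5/2}.$$
Here $R$ is independent of $\xi_e$, $\mathbb ER=0$, $\|R\|_r\le C/\beta$, and
$$\mathbb ER^2=\mathbb E\Delta^2-\mathbb E(\Delta-R)^2=\mathbb E\Delta^2+O(\beta^{-4}).$$
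By Cauchy–Schwarz and a Taylor expansion of $\Psi$,
$$\begin{aligned}\mathbb E|m+\mathbb X_\vartheta^{SG}(0)|^p&=\mathbb E\Psi\big(m+R,(D-\alpha)^2\big)+O(\beta^{-5/2})\\&=\Psi(m,D^2)+\partial_v\Psi(m,D^2)\{\mathbb E\Delta^2-2\mathbb E\Theta\}+O(\beta^{-5/2}).\end{aligned}$$
Now insert (ii) and (13). ∎

### 6.3. Proofs for Section 5

**Lemma 6.8.** *As $\vartheta\to\infty$,*
$$\mathbb P\big(\mathbb X_\vartheta^{GS}(0)\ne\mathbb G(0)\big)\le\exp\{-(1+o(1))\vartheta^2/(2D_1^2)\},\tag{14}$$
$$\mathbb E|\mathbb G(0)|^p-\mathbb E|\mathbb X_\vartheta^{GS}(0)|^p\ge\exp\{-(1+o(1))\vartheta^2/(2D_1^2)\}.\tag{15}$$

*Proof.* As in Lemma 6.3(iv), for every $d\ge1$ the probability in (14) is at most
$$Ce^{-c\vartheta^2d}+\mathbb P\Big(\sup_{[-d,d]}\mathbb G'>\vartheta\Big).$$
The process $\mathbb G'$ is continuous, centered and Gaussian, with variance $D_1^2$. By Gaussian concentration [1], its supremum over $[-d,d]$ exceeds its mean by $z$ with probability at most $e^{-z^2/(2D_1^2)}$. A sufficiently large fixed $d$ gives (14).

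For (15), write $\mathbb X=\mathbb X_\vartheta^{GS}$, $\gamma=\Gamma(k*\mathbb Z_\vartheta)$ and $U=|\mathbb G|^p-|\mathbb X|^p$. Then $U$ vanishes at contact points, $\gamma'=\mathbb X-\mathbb G$, and on each block $\mathbb X$ is affine with slope $\vartheta$. By convexity and integration by parts, for every block $J$,
$$\int_JU\ge-\int_J\varphi(\mathbb X)\gamma'=\int_J\gamma\,d\varphi(\mathbb X)\ge0.\tag{16}$$
Let $\bar U$ be the average of $U$ over the block at $0$, with $\bar U=0$ if that block is a point. Write $s\sim0$ if $s$ and $0$ lie in the same component of $\{\gamma>0\}$. By stationarity,
$$\mathbb E\bar U=\int\mathbb E\big[U(s)/\bar\ell(0);\,s\sim0\big]ds=\int\mathbb E\big[U(0)/\bar\ell(0);\,-s\sim0\big]ds=\mathbb EU(0).$$
For fixed $\delta,M>0$, let
$$A=\big\{\bar\ell(0)\le2M,\quad\gamma\ge\delta\vartheta\text{ on }[-\delta,\delta],\quad|\mathbb X(0)|\le\delta\vartheta/2\big\}.$$
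On $A$, (16) gives $\bar U\ge\delta\vartheta\,\varphi(\delta\vartheta/2)/M\ge1$ for large $\vartheta$. Since $\bar U\ge0$ always, $\mathbb EU(0)\ge\mathbb P(A)$.

Fix $\epsilon>0$, and shift $W$ by $-(1+\epsilon)\vartheta D_1^{-2}(k-k(0))$. This shift has Cameron–Martin norm $z=(1+\epsilon)\vartheta/D_1$. Up to a constant, it turns $\vartheta^{-1}k*\mathbb Z_\vartheta$ into $F_0+\vartheta^{-1}k*W$, where
$$F_0(s)=-(1+\epsilon)D_1^{-2}(k*k)(s)-s^2/2 .$$
The function $F_0$ is even, and $F_0''(0)=\epsilon>0$. So $\Gamma F_0(0)>0$, and $\mathrm{CM}F_0$ is constant near $0$.

By Lemma 6.2(ii) there is a constant $M$ such that, almost surely for large $\vartheta$, both $F_0$ and $F_0+\vartheta^{-1}k*W$ have contact points in $[-M,-1]$ and in $[1,M]$. Therefore the majorant of the latter converges to $\mathrm{CM}F_0$ uniformly on $[-1,1]$, and by concavity its slope at $0$ tends to zero. So for small $\delta$, the probability of $A$ under the shifted law tends to one. By the Cameron–Martin formula,
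$$\mathbb P(A)\ge\{\mathbb P(\xi\le1)-o(1)\}\,e^{-z^2/2-z}.$$
As $\epsilon$ is arbitrary, (15) follows. ∎
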